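# Time–approximation tradeoffs for directed and group Steiner problems, with conditionally optimal constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p_0=1$, $p_{i+1}=1-e^{-p_i}$ and $\rho(\delta)=\max_{d\ge1}(1-d\delta)/p_{d-1}$. For every fixed $0<\delta<1$, we approximate directed Steiner tree, group Steiner tree and undirected group TSP within $\rho(\delta)\ln k+O(1)$ in deterministic time $n^{O(k^\delta)}$, where $n$ counts vertices and $k$ counts terminals or groups. The constant $\rho(\delta)$ is optimal, unless 3-SAT with $m$ clauses has a randomized $2^{O(m^{1-\epsilon})}$-time algorithm for some $\epsilon>0$. Under the same hypothesis, we also determine the best ratio for the budgeted versions with polynomially bounded integer costs: it is $p_d$ for $1/(d+1)\le\delta<1/d$.

## 1 Introduction

Steiner tree and traveling salesman problems cannot be approximated arbitrarily well in polynomial time unless P = NP, and it is natural to ask how much accuracy additional time can buy. Boria, Bourgeois, Escoffier and Paschos [2] studied this question by cutting an optimal solution into small parts that can be found exhaustively. They obtained several tradeoffs between ratio and running time, measuring time for Steiner tree also by the number $k$ of terminals, but no lower bounds. A complete answer would give the best ratio for each running time. Such an answer is known for MIN SET COVER on $k$ elements: in time roughly $2^{k^\delta}$ one can reach ratio $(1-\delta)\ln k+O(1)$ [7], and the constant $1-\delta$ is conditionally optimal [5]. We consider the Steiner and salesman problems that contain MIN SET COVER, and address two questions.

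- What is the best ratio, including its leading constant, when the exponent of the running time is $k^\delta$? In particular, when does connectivity make these problems harder than MIN SET COVER?
- If the cost is fixed and we want to reach as many terminals as possible, does every increase of $\delta$ improve the ratio?

In all our problems we are given a graph $G$ with costs $c(e)\ge0$, a root $r$, and sets of vertices $g_1,\dots,g_k$ called *groups*. In MIN DIRECTED STEINER TREE, $G$ is directed, each group is a single terminal, and we seek a cheapest arborescence rooted at $r$ that contains all terminals. In MIN GROUP STEINER TREE, $G$ is undirected and we seek a cheapest tree that contains $r$ and meets every group. MIN GROUP TSP is the same problem with a closed walk in place of the tree. In the *budgeted version* of each problem, a bound on the cost is given and the number of groups met is to be maximized.

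MIN DIRECTED STEINER TREE is approximable within $O(k^\epsilon)$ in polynomial time [3], and within $O(\log^2k/\log\log k)$ in quasi-polynomial time [11, 10]. The latter order is optimal under the Projection Games Conjecture and a subexponential hardness assumption [14, 11]. The time needed for polylogarithmic ratios is studied in [4, 6, 20, 21]. As for leading constants, the ratio $(1-\delta)\ln k$ of MIN SET COVER was announced for every $\delta$ in the preprint [6], and established for $\delta\ge1/2$ in [5]. To our knowledge, the optimal constant was not known for any $\delta<1/2$.

Earlier lower bounds of this kind often assumed the Exponential Time Hypothesis. It was refuted in 2026, by algorithms that save a polylogarithmic factor in the exponent (see [1, 15]). We use the randomized form of the Satisfiability Hypothesis [19, 15], which these algorithms do not contradict.

**Hypothesis rSH.** *For no $\epsilon>0$ can 3-SAT on $m$ clauses be solved by a bounded-error randomized algorithm in time $2^{O(m^{1-\epsilon})}$.*

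We answer both questions under rSH. Let $p_0=1$ and $p_{i+1}=1-e^{-p_i}$, so that $p_i$ is the probability that a critical Poisson branching process survives $i$ generations. For $b>1$ and $0<\delta<1$, set

$$R(k,b)=\max_{d\ge1}\frac{\ln k-d\ln b}{p_{d-1}},\qquad \rho(\delta)=\max_{d\ge1}\frac{1-d\delta}{p_{d-1}},$$

where $d$ ranges over integers. Note that $R(k,k^\delta)=\rho(\delta)\ln k$.

In Section 2 we approximate the three minimization problems within $\rho(\delta)\ln k+O(1)$ in deterministic time $n^{O(k^\delta)}$, for every fixed $\delta$. In Section 3 we show that, under rSH, the constant $\rho(\delta)$ cannot be improved. Hence these problems have the same constant as MIN SET COVER exactly when $\delta\ge1/(e+1)$, and the threshold exponent for ratio $\ln k$ is $1/(2e)$. More generally, under rSH the best ratio in time $n^{O(b)}$ is $(1\pm\epsilon)R(k,b)$, for every regularly growing $b$ between a sufficiently large power of $\ln k$ and $k^{1-\epsilon}$ (Theorem 1). For the budgeted versions with polynomially bounded integer costs, the answer under rSH is a staircase: the best ratio is $p_d$ on the whole interval $1/(d+1)\le\delta<1/d$ (Theorem 2). All these bounds are in terms of $k$. In our hard instances, $n$ may be quasi-polynomial in $k$.

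The algorithm builds on known tools: the rounding of Garg, Konjevod and Ravi [9], applied to a linear program over recursive decompositions as in [18, 11, 12]. The new step is to stop sampling early and to repair each missed group at a price that depends on the depth at which it was lost. The reduction follows Halperin and Krauthgamer [14], with groups generated by branching processes as in [13] and a gadget in the spirit of Feige [8]. What makes it sharp is a choice of edge costs given by tangents to $1-e^{-y}$, for which the algorithm's branching rate is optimal at all depths at once.

Throughout, $n\ge k\ge2$ (add isolated vertices if necessary), and opt is the optimal value. Running times omit factors polynomial in the input length. Randomized algorithms must succeed with probability at least $2/3$.

## 2 Reaching ratio $R(k,b)$

We start with some estimates.

**Lemma 1.**

1. *We have $1/(i+1)\le p_i\le2/(i+2)$. For $1<b\le k$ we have $R(k,b)\le\ln^2k/\ln b$. Moreover, $R(k,b)\sim\ln^2k/(8\ln b)$ when $\ln k/\ln b\to\infty$.*
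2. *If $1<b\le k^{1-\epsilon}$ with $\epsilon>0$, and $0<\zeta\le1/2$, then*
$$R(k,b^{1-\zeta})\le(1+32\zeta/\epsilon)R(k,b),\qquad R(k,b^{1+\zeta})\ge(1-8\zeta/\epsilon)R(k,b).$$

**Proof.** Write $L=\ln k$ and $\ell=\ln b$. Since $p/(1+p)\le1-e^{-p}\le2p/(2+p)$, the difference $1/p_{i+1}-1/p_i$ lies in $[1/2,1]$. This gives the bounds on $p_i$. The difference tends to $1/2$, so $1/p_i\sim i/2$. Positive terms of $R(k,b)$ have $d<L/\ell$, and $d(L-d\ell)/2$ has maximum $L^2/(8\ell)$. The first item follows.

For the second item, we first check that $R(k,b)\ge\epsilon L^2/(8\ell)$. If $L\ge2\ell$, the term $d=\lfloor L/(2\ell)\rfloor$ is at least $\frac L2\cdot\frac{d+1}2\ge L^2/(8\ell)$. Otherwise the term $d=1$ is at least $\epsilon L\ge\epsilon L^2/(2\ell)$.

Replacing $b$ by $b^{1\pm\zeta}$ changes the $d$-th term by at most $d^2\zeta\ell$. The maximizing $d$ is at most $L/\ell$ for $b$, and at most $2L/\ell$ for $b^{1-\zeta}$. So $R$ decreases by at most $\zeta L^2/\ell$ in one case, and increases by at most $4\zeta L^2/\ell$ in the other. □

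### 2.1 Steiner tree problems

We treat both tree problems together, regarding an undirected graph as a symmetric digraph. We may assume that no group contains $r$, by attaching a new root at cost zero. In the metric closure, any solution can be shortcut to an arborescence with at most $2k$ arcs: keep only the root, one vertex of each group met, and the branching vertices between them.

The next lemma is a variant of the tree partition in [2, Lemma 1].

**Lemma 2.** *Let $b,s\ge1$ be integers. The arcs of an arborescence with at most $bs$ arcs can be partitioned into at most $2b$ arborescences with at most $s$ arcs each.*

**Proof.** While more than $s$ arcs remain, take a deepest vertex $v$ with at least $s$ arcs below it. Each branch at $v$, that is, an arc leaving $v$ together with everything below it, has at most $s$ arcs. Hence some union of branches has between $s/2$ and $s$ arcs: take one branch with at least $s/2$ arcs if there is one, and otherwise add branches until $s/2$ is reached. Remove this union. At most $2b-1$ pieces are removed, and what remains is the last piece. □

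Fix integers $b,h\ge2$ and a digraph with nonnegative integer costs. A *task* is a triple $(u,P,\beta)$, where $u$ is a vertex called its *start*, $P$ is a set of vertices, and $\beta$ is a nonnegative integer. A set of arcs *fulfills* the task if it costs at most $\beta$ and contains paths from $u$ to all its own vertices and to all of $P$. An *arc task* is a task $(u,\{v\},\beta)$ such that $(u,v)$ is an arc of cost at most $\beta$.

A *plan* for $(u,P,\beta)$ is a sequence of tasks $(u_i,P_i,\beta_i)$, $i=1,\dots,l$, with $1\le l\le2b$, such that:

- $u_i\in\{u\}\cup P_1\cup\dots\cup P_{i-1}$ for every $i$;
- $P\subseteq\{u\}\cup P_1\cup\dots\cup P_l$;
- $\sum_i\beta_i\le\beta$ and $\sum_i|P_i|\le|P|+l$.

If we fulfill each task of a plan, then in the union every $u_i$ is reachable from $u$, by induction on $i$. So the union fulfills $(u,P,\beta)$.

Let $q_0$ be a plan for $(r,\emptyset,\beta)$, with $\beta\le n^{O(1)}$. We define a tree $\mathcal T$ with root $q_0$, in which plans and tasks alternate. The children of a plan are its tasks, and those of $q_0$ have *level* 1. The children of a task of level $j<h$ are all its plans, and their tasks have level $j+1$. For $j=h-1$ we only allow plans made of arc tasks. Tasks of level $h$ are called *leaves*. Every task has $|P|=O(bh)$, hence $n^{O(bh)}$ plans. So $\mathcal T$ has size $n^{O(bh^2)}$.

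The linear program $\mathrm{LP}(q_0)$ has variables $x(\nu)$ and $f_t(\nu)$, for each node $\nu$ of $\mathcal T$ and each $t\le k$. It maximizes $\sum_tf_t(q_0)$ subject to the following constraints.

- $x(q_0)=1$, and $0\le f_t(\nu)\le x(\nu)$ for all $\nu$ and $t$.
- $x(s)=x(q)$ for every task $s$ of a plan $q$.
- $x(s)$ is the sum of $x$ over the children of $s$, for every task $s$ of level less than $h$.
- $f_t(\nu)$ is the sum of $f_t$ over the children of $\nu$, unless $\nu$ is a leaf.
- $f_t(s)=0$ if $s$ is a leaf whose arc does not end in $g_t$.
- $f_t(s)=0$ if $s$ is a task of level $j$ and no path of at most $b^{h-j}$ arcs leads from its start to $g_t$.

**Lemma 3.** *Suppose that an arborescence rooted at $r$ has between $1$ and $b^h$ arcs, costs at most $\beta$, and meets $k'$ groups. Then $\mathrm{LP}(q_0)$ has value at least $k'$ for some plan $q_0$ for $(r,\emptyset,\beta)$.*

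**Proof.** Apply Lemma 2 recursively, so that pieces of level $j$ have at most $b^{h-j}$ arcs. Give the whole arborescence the task $(r,\emptyset,\beta)$.

Suppose a piece has received the task $(u,P,\beta')$. Order its subpieces by the depth of their roots $u_1,\dots,u_l$. Let $\beta_i$ be the cost of subpiece $i$, and let $P_i$ be the set of its non-root vertices that lie in $P\cup\{u_1,\dots,u_l\}$. At level $h$, where subpieces are single arcs, let $P_i$ consist of the head of the arc. Each vertex of the piece other than $u$ is a non-root vertex of exactly one subpiece, whose root is strictly higher. So these tasks form a plan.

Set $x=1$ on the tasks and plans so obtained. For each group $g_t$ that is met, choose one arc ending in $g_t$, and set $f_t=1$ on the path from $q_0$ to its leaf. Set all other variables to zero. All constraints hold. □

Given a feasible solution, a *sample* is drawn as follows. Every task $s$ of level less than $h$ with $x(s)>0$ independently chooses one child $q$, with probability $x(q)/x(s)$. A node is *selected* if all choices on the path from $q_0$ lead to it. By induction, the arcs of the selected leaves fulfill $(r,\emptyset,\beta)$, and they connect $r$ to the start of every selected task.

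For $1\le j<h$, let $E_{t,j}$ be the event that no selected task of level $j+1$ has $f_t>0$.

**Lemma 4.** $\Pr[E_{t,j}]\le\exp(-p_{j-1}f_t(q_0))$.

**Proof.** Write $f=f_t$, and consider only nodes with $x>0$. Let $a(\nu)$ be the probability, given that $\nu$ is selected, that some selected task of level $j+1$ below $\nu$ has $f>0$. We show by induction on $i=0,\dots,j-1$ that

$$a(s)\ge p_i\,f(s)/x(s)\quad\text{for every task $s$ of level $j-i$.}\tag{1}$$

A plan with $f>0$ contains a task with $f>0$. So, for $i=0$,

$$a(s)\ge\sum_{q:\,f(q)>0}\frac{x(q)}{x(s)}\ge\frac{f(s)}{x(s)},$$

where $q$ ranges over the children of $s$.

Assume (1) for $i$, and let $q$ be a plan whose tasks have level $j-i$. Choices below different tasks are independent, so

$$1-a(q)=\prod_{s\in q}(1-a(s))\le\exp\bigl(-p_if(q)/x(q)\bigr).\tag{2}$$

Since $f(q)/x(q)\le1$, concavity of $y\mapsto1-e^{-p_iy}$ gives $a(q)\ge p_{i+1}f(q)/x(q)$. Averaging over the plans of a task proves (1) for $i+1$. The lemma is (2) with $i=j-1$ and $q=q_0$. □

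**Remark 1.** If some choices are already fixed, the conditional probability of $E_{t,j}$ can be computed exactly in one bottom-up pass, with a product at each plan and a weighted sum at each task. The same is then true of the event that $E_{t,j}$ occurs in each of $\lambda$ independent samples. By fixing the choices one at a time, we can therefore find samples for which a given weighted count of these events is at most its expectation. This takes deterministic time polynomial in $\lambda$, $k$ and $|\mathcal T|$.

We now describe the algorithm `SampleRepair`, for a parameter $2\le b\le k$. Let $h$ be the least integer with $M=b^h\ge4k^2$, and let $\lambda=\lfloor R(k,b)\rfloor+1$. Let $\Delta$ be the largest distance from $r$ to a group. Then $\Delta\le\mathrm{opt}\le2k\Delta$, and we may assume $0<\Delta<\infty$.

1. For each $U\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $U\le4k\Delta$, set $\mu=2U/M$. Build $G_U$ from the metric closure by deleting the arcs of cost more than $U$, and replacing each other arc $e$ by a path of $\lfloor c(e)/\mu\rfloor+1$ arcs of cost 1. Undirected graphs are subdivided as undirected graphs.
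2. For each $G_U$, each $\beta\le M$ and each plan $q_0$ for $(r,\emptyset,\beta)$ such that $\mathrm{LP}(q_0)$ has value $k$:

   (a) draw $\lambda$ independent samples, and let $F$ be the union of their arcs;

   (b) for each group missed by $F$, add a shortest path from the vertices of $F$ to that group.
3. Translate these solutions back to $G$ and return the cheapest.

**Proposition 1.** *For all integers $2\le b\le k$,* MIN DIRECTED STEINER TREE *and* MIN GROUP STEINER TREE *can be approximated deterministically within $R(k,b)+O(h)$ in time $n^{O(bh^2)}$, where $h=O(\ln k/\ln b)$.*

**Proof.** Since $M\le4k^3$, the graph $G_U$ has $n^{O(1)}$ vertices, and the running time follows. A solution of cost $\beta$ in $G_U$ gives one of cost at most $\beta\mu$ in $G$.

Consider $U$ with $\mathrm{opt}\le U\le2\,\mathrm{opt}$. An optimal solution with at most $2k$ arcs becomes a solution in $G_U$ with $\beta\le\mathrm{opt}/\mu+2k\le M$ arcs, and $\beta\mu\le(1+2/k)\,\mathrm{opt}$. By Lemma 3, for this $\beta$ some $\mathrm{LP}(q_0)$ has value $k$, which means that $f_t(q_0)=1$ for every $t$. The set $F$ then costs at most $\lambda\beta$.

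Fix a group $g_t$. Let $j$ be the largest level at which some sample selects a task with $f_t>0$. We have $j\ge1$, because all tasks of $q_0$ are selected. If $j=h$, then $F$ meets $g_t$. Otherwise $E_{t,j}$ occurs in all $\lambda$ samples, and by the last constraint of the linear program, repairing $g_t$ costs at most $b^{h-j}$. Thus Step 2(b) costs at most

$$\Psi=\sum_{t=1}^k\sum_{j=1}^{h-1}b^{h-j}\,\mathbf 1[E_{t,j}\text{ occurs in every sample}].$$

The definition of $R$ gives $e^{-\lambda p_{j-1}}\le b^j/k$ for every $j$. So Lemma 4 yields

$$\mathbb E[\Psi]\le\sum_{j=1}^{h-1}k\,b^{h-j}e^{-\lambda p_{j-1}}\le hM.$$

By Remark 1, we can find samples with $\Psi\le hM$ deterministically. The resulting cost in $G$ is at most

$$\lambda\beta\mu+hM\mu\le\bigl(\lambda(1+2/k)+4h\bigr)\,\mathrm{opt}.$$

By Lemma 1, $\lambda=O(\ln^2k)$, so this is $(R(k,b)+O(h))\,\mathrm{opt}$. □

### 2.2 MIN GROUP TSP

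Doubling a tree would lose a factor 2. Instead we apply the same construction to walks.

**Proposition 2.** *The bounds of Proposition 1 also hold for* MIN GROUP TSP.

**Proof.** Use only tasks of the form $(u,\{v\},\beta)$, starting from $(r,\{r\},\beta)$. Allow only plans of the form $(v_{i-1},\{v_i\},\beta_i)$, $i=1,\dots,l$, with $v_0=u$ and $v_l=v$. The selected leaves of a sample, read in order, now form a closed walk from $r$ of cost at most $\beta$. This walk passes through the start of every selected task.

Any solution can be shortcut to at most $k+1$ edges of the metric closure. Lemma 3 holds for closed walks, by cutting each walk into at most $b$ consecutive subwalks at each level. Lemma 4 and Remark 1 are unchanged. In `SampleRepair`, we concatenate the $\lambda$ sampled walks and traverse each repair path in both directions. This only replaces $4h$ by $8h$ in the final bound. □

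### 2.3 Budgeted versions

**Proposition 3.** *Fix $d\ge1$. When costs are polynomially bounded integers, the three budgeted problems can be approximated deterministically within $p_d$ in time $n^{O(k^{1/(d+1)})}$, without exceeding the budget.*

**Proof.** We may assume that the budget $\beta$ is a polynomially bounded integer and that $\mathrm{opt}\ge1$. Work in the metric closure, with $h=d+1$ and $b=\lceil(2k)^{1/h}\rceil$. For closed walks, use the tasks and plans of Section 2.2. By Lemma 3, trying every $q_0$ gives a solution with $\sum_tf_t(q_0)\ge\mathrm{opt}$.

Draw one sample. It costs at most $\beta$, and it meets $g_t$ unless $E_{t,d}$ occurs. By Lemma 4 and concavity,

$$1-\Pr[E_{t,d}]\ge1-\exp(-p_{d-1}f_t(q_0))\ge p_d\,f_t(q_0).$$

Sum over $t$ and apply Remark 1. □

## 3 Ruling out better ratios

It suffices to construct hard instances of MIN GROUP STEINER TREE in which $G$ is a tree. Indeed, the cheapest closed walk covering a subtree costs exactly twice as much as the subtree. For MIN DIRECTED STEINER TREE, orient the edges away from the root, and add for each group a terminal with arcs of cost zero from its members. These observations also apply to the budgeted versions.

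We reduce from LABEL COVER. An instance consists of a bipartite multigraph $(A,Z,E)$, alphabets $\Sigma$ and $\Sigma'$, and a possibly partial map $\pi_e:\Sigma\to\Sigma'$ for each edge. Labelings $\phi:A\to\Sigma$ and $\psi:Z\to\Sigma'$ *satisfy* the edge $e=(a,z)$ if $\pi_e(\phi(a))=\psi(z)$. The *value* of the instance is the largest fraction of edges that can be satisfied. We use the theorem of Moshkovitz and Raz, in its biregular form (see also [16] and [6, Theorem 3.2]).

**Lemma 5 ([17]).** *There is a constant $C_0$ with the following property. Given a 3-SAT formula with $m$ clauses and $m^{-1/C_0}\le s\le1/2$, one can compute a* LABEL COVER *instance on a biregular graph with at most $m^{1+o(1)}s^{-C_0}$ edges and with alphabets of size at most $\exp(s^{-C_0})$. The time is polynomial in $m$ and these bounds. The value is $1$ if the formula is satisfiable, and at most $s$ otherwise.*

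### 3.1 MIN GROUP STEINER TREE on trees

Let $k$ be large, $L=\ln k$ and $1\le d\le L$. Take the instance of Lemma 5 with $s=L^{-20}$, and let $N=|A|$.

*The costs.* Let $\alpha_0=1$ and $\alpha_i=p_i-(1-p_i)p_{i-1}$ for $i\ge1$. The tangent to the concave function $1-e^{-y}$ at $y=p_{i-1}$ gives

$$1-e^{-y}\le\alpha_i+(1-p_i)\,y\qquad(i\ge1).\tag{3}$$

For $1\le j\le d$, set

$$B_j=\prod_{l=1}^{j-1}(1-p_{d-l}),\qquad w_j=B_j\,\alpha_{d-j}.$$

We claim that

$$\sum_{j=1}^dw_j=p_{d-1}\qquad\text{and}\qquad w_j\ge\frac1{6d^4}.\tag{4}$$

The sum telescopes, since $w_j=B_jp_{d-j}-B_{j+1}p_{d-j-1}$ for $j<d$, and $w_d=B_dp_0$. By Lemma 1, $B_j\ge\prod_{i=1}^{d-1}i/(i+2)\ge1/d^2$. Finally, for $1\le i<d$ and $p=p_{i-1}$, we have $\alpha_i=e^{-p}(e^p-1-p)\ge p^2/(2e)\ge1/(6d^2)$.

*The tree.* The vertices of the tree $H$ are the sequences of at most $d$ elements of $A\times\Sigma$. The root $r$ is the empty sequence, and the children of a vertex are obtained by appending a pair $(a,\sigma)$. An edge entering depth $j$ costs $w_j/N^j$. A *subtree* will always contain $r$.

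*The groups.* Each vertex $v$ of depth less than $d$ draws a uniform $z_v\in Z$. Then, for each $\tau\in\Sigma'$, it draws a uniform edge $e_v(\tau)$ incident to $z_v$. These edges are independent given $z_v$, and different vertices draw independently. The child $(a,\sigma)$ of $v$ is *open* if, for some $\tau$, the edge $e=e_v(\tau)$ has endpoint $a$ and $\pi_e(\sigma)=\tau$. A *random group* consists of the vertices of depth $d$ whose path from $r$ contains only open vertices after $r$.

**Lemma 6.**

1. *If the formula is satisfiable, there is a subtree with $N^j$ vertices at each depth $j$, hence of cost $p_{d-1}$, that meets every possible random group.*
2. *Otherwise, every subtree $T$ with $c(T)\le L$ misses a random group with probability at least $(1-O(1/L))\,e^{-c(T)}$. The implied constant is absolute.*

**Proof.** Suppose that $\phi,\psi$ satisfy all edges. Take all sequences of pairs of the form $(a,\phi(a))$. By (4), this subtree costs $p_{d-1}$. For each of its vertices $v$ of depth less than $d$, let $a$ be the endpoint in $A$ of $e_v(\psi(z_v))$. The child $(a,\phi(a))$ is open. Following such children from $r$ leads into the group. This proves the first item.

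Now suppose that the value is at most $s$, and fix $T$. Set $\eta=L^{-3}$ and $\xi=\sqrt s/\eta=L^{-7}$. Consider a vertex $v\in T$ of depth less than $d$, with $D(v)$ children in $T$.

*Few vertices of $Z$ have a popular label.* Say that an edge $e=(a,z)$ *supports* $\tau$ if $\pi_e(\sigma)=\tau$ for some child $(a,\sigma)$ of $v$ in $T$. Call $z$ *bad* if some label is supported by more than an $\eta$ fraction of the edges at $z$, and *good* otherwise. Let $\theta(v)$ be the fraction of bad vertices in $Z$. We claim that

$$\theta(v)\le\xi\,(1+D(v)/N).\tag{5}$$

Give each bad $z$ such a label. Give each $a$ a uniformly random $\sigma$ among the children $(a,\sigma)$ of $v$ in $T$, if there are any. At least an $\eta\theta(v)$ fraction of all edges have a bad endpoint and support its label. By regularity, at most a $\sqrt s\,D(v)/N$ fraction of all edges have an endpoint $a$ that occurs in more than $1/\sqrt s$ of these children. Each of the other supporting edges is satisfied with probability at least $\sqrt s$. Hence

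$$s\ge\sqrt s\,\bigl(\eta\theta(v)-\sqrt s\,D(v)/N\bigr),$$

which is (5).

*One step of the branching process.* Say that $u\in T$ *survives* if $T$ contains a downward path from $u$ to depth $d$ whose vertices after $u$ are all open. Let $\gamma(u)$ be the probability of this event. Then $\gamma=1$ at depth $d$, and $1-\gamma(r)$ is the probability that $T$ misses the group. Put

$$Y(v)=\frac1N\sum_{u\text{ child of }v\text{ in }T}\gamma(u).$$

Let $W$ be the set of surviving children of $v$. It is independent of the draws made at $v$. Condition on $W$ and on $z_v=z$. Let $y_\tau$ be the fraction of edges $e=(a,z)$ at $z$ such that $\pi_e(\sigma)=\tau$ for some $(a,\sigma)\in W$. Then $v$ fails to survive with conditional probability $\prod_\tau(1-y_\tau)$.

Let $X$ be the average, over the edges $(a,z)$ at $z$, of the number of elements of $W$ with first coordinate $a$. Then $\sum_\tau y_\tau\le X$, and biregularity gives $\mathbb E[X]=Y(v)$. If $z$ is good, every $y_\tau$ is at most $\eta$, so $1-y_\tau\ge e^{-y_\tau/(1-\eta)}$. Therefore

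$$1-\gamma(v)\ge\mathbb E\bigl[\mathbf 1[z_v\text{ is good}]\;e^{-X/(1-\eta)}\bigr].\tag{6}$$

Dropping the indicator increases the right side by at most $\theta(v)$. Jensen's inequality then gives

$$\gamma(v)\le1-e^{-Y(v)/(1-\eta)}+\theta(v).\tag{7}$$

*Summing over depths.* Let $T_j$ be the set of vertices of $T$ of depth $j$, and put

$$n_j=|T_j|/N^j,\qquad \Gamma_j=N^{-j}\sum_{v\in T_j}\gamma(v).$$

Thus $c(T)=\sum_jw_jn_j$, $\Gamma_d=n_d$ and $\Gamma_1=Y(r)$. For $1\le j<d$, sum (7) over $T_j$, using (5) and using (3) with $i=d-j$. We get

$$\Gamma_j\le\alpha_{d-j}\,n_j+\frac{1-p_{d-j}}{1-\eta}\,\Gamma_{j+1}+\xi\,(n_j+n_{j+1}).$$

Substitute these inequalities into one another. Since $B_j\le1$, and $\sum_jn_j\le6d^4c(T)$ by (4), we obtain

$$Y(r)\le(1-\eta)^{-d}\Bigl(\sum_jw_jn_j+2\xi\sum_jn_j\Bigr)\le\bigl(1+O(L^{-2})\bigr)\,c(T).$$

*The root.* By (5), $\theta(r)\le\xi(1+6d^4c(T))=O(L^{-2})$. Apply Jensen's inequality to (6), this time conditionally on $z_r$ being good:

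$$1-\gamma(r)\ge(1-\theta(r))\exp\Bigl(-\frac{Y(r)}{(1-\eta)(1-\theta(r))}\Bigr).$$

As $c(T)\le L$, the fraction in the exponent is at most $c(T)+O(1/L)$. This proves the second item. □

Our instance consists of $H$ and $k$ independent random groups. If a group is empty, the formula is unsatisfiable by Lemma 6, and the reduction answers at once.

We will always have $N^d\le k$. By Lemma 5, $\ln|H|\le L^{O(1)}$. By (4), a subtree of cost at most $L$ has at most $6L^5N^d$ edges. Hence there is an absolute constant $C_1$ such that:

- $N\le m^{1+o(1)}L^{C_1}$;
- the instance has $n\le\exp(L^{C_1})$ vertices, even after adding $k$ more, and is built in time $m^{O(1)}\exp(O(L^{C_1}))$;
- at most $\exp(N^dL^{C_1})$ subtrees have cost at most $L$.

**Remark 2.** After multiplication by $6L^5N^d$, every edge cost is at least $L$. Rounding to integers then changes the cost of every subtree by a factor $1+O(1/L)$, and the resulting costs are at most $k^{O(1)}$. The gaps below absorb this factor, so we argue with the real costs.

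### 3.2 Minimization versions

Call an integer function $b(k)$ *regular* if it is computable in time $k^{O(1)}$ and $b(k+1)\le2b(k)$ for all large $k$.

**Theorem 1.** *For every $0<\epsilon<1$ there is a constant $C$ with the following property. Let $b=b(k)$ be regular, with $(\ln k)^C\le b\le k^{1-\epsilon}$ for all large $k$. Then, for each of* MIN DIRECTED STEINER TREE, MIN GROUP STEINER TREE *and* MIN GROUP TSP*:*

1. *a deterministic algorithm running in time $n^{O(b)}$ achieves ratio $(1+\epsilon)R(k,b)$ for all large $k$;*
2. *under rSH, no randomized algorithm running in time $n^{O(b)}$ achieves ratio $(1-\epsilon)R(k,b)$ for all large $k$.*

**Proof.** Let $\zeta=\epsilon^2/48$, and take $C$ sufficiently large in terms of $\zeta$, $C_0$ and $C_1$.

For the first item, apply Propositions 1 and 2 with the parameter $b'=\lceil b^{1-\zeta}\rceil$. We have $h=O(\ln k)=O(b^{1/C})$, so $b'h^2=O(b)$. Moreover $R(k,b)\ge\epsilon\ln k$, so $h=O(\ln k/\ln b)=o(R(k,b))$. By Lemma 1, the ratio is at most $(1+2\epsilon/3+o(1))R(k,b)$.

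For the second item, consider a formula with $m$ clauses, where $m$ is large. Let $k$ be the least integer with $b(k)\ge m^{1-\zeta}$. Then $k\to\infty$ with $m$, and

$$m^{1-\zeta}\le b\le2m^{1-\zeta},\qquad L\le b^{1/C}.$$

In particular, Lemma 5 applies with $s=L^{-20}$. Since $C$ is large, we also have $N\le b^{1+2\zeta}$ and $L^{C_1+2}\le b^\zeta$.

Choose $d$ attaining the maximum in $R(k,b^{1+3\zeta})$. By Lemma 1, this maximum is at least $(1-\epsilon/2)R(k,b)>0$. It follows that $d\le L$ and $N^d\le k$. Build the instance of Section 3.1, and put

$$\Lambda=L-d\ln N-(C_1+2)\ln L.$$

Then

$$\Lambda\ge L-d(1+3\zeta)\ln b\ge(1-\epsilon/2)\,R(k,b)\,p_{d-1}.$$

If the formula is satisfiable, then $\mathrm{opt}\le p_{d-1}$. An algorithm with ratio $(1-\epsilon)R(k,b)$ therefore returns a solution of cost less than $\Lambda$.

If the formula is unsatisfiable, Lemma 6 shows that a fixed subtree of cost at most $\Lambda$ misses each group with probability at least

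$$\tfrac12e^{-\Lambda}=\frac{N^dL^{C_1+2}}{2k}.$$

So it meets all $k$ groups with probability at most $\exp(-N^dL^{C_1+2}/2)$. There are at most $\exp(N^dL^{C_1})$ such subtrees. Hence, with probability $1-o(1)$, no solution of cost at most $\Lambda$ exists.

The approximation algorithm thus decides satisfiability with bounded error. Including the construction, the time is

$$m^{O(1)}\exp\bigl(O(bL^{C_1})\bigr)\le\exp\bigl(O(m^{(1-\zeta)(1+C_1/C)})\bigr)\le2^{O(m^{1-\zeta/2})}.$$

This contradicts rSH. □

Taking $b=\lceil k^\delta\rceil$ in Propositions 1 and 2 and in Theorem 1 answers our first question.

**Corollary 1.** *For every fixed $0<\delta<1$, the three minimization problems can be approximated within $\rho(\delta)\ln k+O(1)$ in time $n^{O(k^\delta)}$. Under rSH, for no $\epsilon>0$ can they be approximated within $(\rho(\delta)-\epsilon)\ln k$ in this time.*

The function $\rho$ is strictly decreasing and piecewise linear. Its first term is $1-\delta$ and its second is $(1-2\delta)e/(e-1)$. They cross at $\delta=1/(e+1)$. For larger $\delta$, the only other term that can be positive is the third. It is then below $0.42$, and is positive only where $1-\delta>2/3$. So $\rho(\delta)=1-\delta$ exactly when $\delta\ge1/(e+1)$. Evaluating the five positive terms at $\delta=1/(2e)$ gives $\rho(1/(2e))=1$.

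| $\delta$ | $1/2$ | $1/3$ | $1/(e+1)$ | $1/4$ | $1/5$ | $1/(2e)$ | $1/10$ | $1/20$ |
|---|---|---|---|---|---|---|---|---|
| $1-\delta$ (MIN SET COVER) | 0.5 | 0.667 | 0.731 | 0.75 | 0.8 | 0.816 | 0.9 | 0.95 |
| $\rho(\delta)$ | 0.5 | 0.667 | 0.731 | 0.791 | 0.949 | 1 | 1.604 | 2.909 |

Table 1: Coefficient of $\ln k$ in time $n^{O(k^\delta)}$

Theorem 1 also covers quasi-polynomial time. By Lemma 1, under rSH the best ratio in time $n^{O((\ln k)^C)}$ is $(1\pm\epsilon)\ln^2k/(8C\ln\ln k)$, once $C$ is large enough in terms of $\epsilon$.

### 3.3 Budgeted versions

The same instances answer our second question.

**Theorem 2.** *Fix an integer $d\ge1$ and $1/(d+1)\le\delta<1/d$. With polynomially bounded integer costs, the three budgeted problems can be approximated deterministically within $p_d$ in time $n^{O(k^\delta)}$. Under rSH, for no $\epsilon>0$ does a randomized algorithm achieve ratio $p_d+\epsilon$ in this time.*

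**Proof.** The algorithm is that of Proposition 3. For the lower bound, choose $\zeta>0$ with $\delta d(1+\zeta)<1$. Given a formula with $m$ clauses, build the instance of Section 3.1 with $k=\lceil m^{d(1+\zeta)}\rceil$. Here $L=O(\ln m)$, so $N^dL^{C_1}\le m^{d+o(1)}=o(k)$. Let the budget be the cost $p_{d-1}$ of a subtree with $N^j$ vertices at each depth $j$.

If the formula is satisfiable, all $k$ groups can be met within the budget. Otherwise, by Lemma 6, a fixed subtree within the budget meets each group with probability at most

$$1-e^{-p_{d-1}}+o(1)=p_d+o(1).$$

By Hoeffding's inequality, it meets more than $(p_d+\epsilon/2)k$ groups with probability $\exp(-\Omega(k))$. There are only $\exp(o(k))$ such subtrees, so $\mathrm{opt}\le(p_d+\epsilon/2)k$ with probability $1-o(1)$.

An algorithm with ratio $p_d+\epsilon$ distinguishes the two cases. The total time is $\exp(O(k^\delta L^{C_1}))=2^{m^{1-\Omega(1)}}$, which contradicts rSH. □

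| $\delta$ | $[1/2,1)$ | $[1/3,1/2)$ | $[1/4,1/3)$ | $[1/5,1/4)$ | $[1/6,1/5)$ |
|---|---|---|---|---|---|
| ratio | 0.632 | 0.469 | 0.374 | 0.312 | 0.268 |

Table 2: Best ratio for the budgeted versions in time $n^{O(k^\delta)}$, under rSH and with polynomially bounded integer costs
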